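# Random projections for quadratic programs with variable bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Random projections shrink a quadratic program to a number of variables logarithmic in the number of constraints, but they turn each variable bound into a dense constraint. We construct a projection which avoids this. It applies to quadratic programs, convex or not, with $m$ linear inequalities, a ball constraint of radius $R$, and arbitrary bounds satisfied by the center of the ball. The projected problem has $O(\varepsilon^{-4}\ln^2(1/\varepsilon)\ln(m/\varepsilon))$ variables in $[0,1]$ and $m+1$ linear inequalities. With high probability, its optimum yields a point which satisfies the bounds and the ball constraint exactly, violates the normalized inequalities by $O(\varepsilon R)$, and loses $O(\varepsilon R^2\|Q\|_F+\varepsilon R\|c\|)$ in the objective $x^\top Qx+c^\top x$. We then prove that the exponent 4 is optimal for reductions to a box cut by one inequality which approximate all attainable constraint values. For $m\ge\varepsilon^{-C}$, such reductions need $\Omega(\varepsilon^{-4}\ln m/\ln^2(1/\varepsilon))$ variables in the worst case, already for nonnegativity bounds.

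**Keywords** quadratic programming · bound constraints · dimension reduction · Poisson process · Johnson-Lindenstrauss Lemma

## 1 Introduction

This paper shows that Random Projections (RP) can reduce a Quadratic Program (QP) with variable bounds to a small QP whose bounds are again simple. It also determines, up to logarithms of the accuracy, how many variables this takes. The formulation we study is

$$\mathsf P\equiv\max\{\,f(x)=x^\top Qx+c^\top x \mid Ax\le b,\ \ x^L\le x\le x^U,\ \ \|x\|\le R\,\},\tag{1}$$

where $Q$ is a symmetric $n\times n$ matrix, possibly indefinite, $A$ is $m\times n$, and the bounds may be infinite. The ball may belong to the model, as in a trust region subproblem, or it may only record a known bound on the norm of an optimum. Unmarked norms are Euclidean, and $\|Q\|_2$ is the spectral norm.

We work under three assumptions.

1. The center of the ball satisfies the bounds: $x^L\le0\le x^U$.
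2. The rows of $A$ have unit norm.
3. $R=1$.

The last two are obtained by scaling. To undo the scaling of $R$ in our statements, replace $Q,c,b$ by $R^2Q,Rc,b/R$. If the ball only bounds an optimum, the first assumption costs nothing either: moving the origin to the nearest point of the box does not increase the norm of any point of the box.

RPs originate in the Johnson-Lindenstrauss lemma [13]. They were applied to QPs by Vu, Poirion, D'Ambrosio and Liberti [21], and by the same authors in [8], which is our starting point. Their method substitutes $x=P^\top u$ for a random $d\times n$ matrix $P$, so the $2n$ bounds become $2n$ dense inequalities. Finding a projection which handles bounds satisfactorily is left open in [8, §5.8]. Later work on random subspaces obtains guarantees when the objective has low effective dimension [5] or the constraint matrix is nearly of low rank [20]. The latter paper also shows that, in general, restriction to a random subspace causes an unavoidable loss.

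A different way to keep the bounds is to sample variables. For dense unconstrained problems such as Max-Cut, $O(\varepsilon^{-4}\ln(1/\varepsilon))$ variables suffice [1], which was recently improved to $O(\varepsilon^{-2})$ [3,4,10]. The error in those results scales with the size of the whole box. It gives no information when the box is much larger than the ball, as happens for $x\ge0$. Similarly, the additive embeddings of [9] assume that the given vectors have a common envelope of bounded norm, and the sparsifiers of [12,19] have size at least linear in the rank.

Our main result (Thm. 1) needs no hypothesis of this kind. Let $B$ be any matrix with $M$ unit rows. The image under $B$ of the intersection of the box and the ball is within $\ell_\infty$ distance $\varepsilon$ of a linear image of

$$\{u\in[0,1]^d\mid \mathbf 1^\top u\le k\},\qquad d=O\big(\varepsilon^{-4}\ln^2(1/\varepsilon)\ln(M/\varepsilon)\big).$$

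Neither $d$ nor $k$ depends on $n$ or on the bounds. This yields a projected QP with the error terms of [8], valid for all right hand sides at once (Thm. 2). We also prove a lower bound (Thm. 3) which, for $M\ge\varepsilon^{-C}$, matches $d$ up to a factor $O(\ln^4(1/\varepsilon))$. It covers every affine image of a box cut by one half-space, however it is computed. For this form of projected problem, bounds therefore change the Johnson-Lindenstrauss exponent from 2 to 4.

The construction draws on several known ideas. We cut each variable into layers, as in the incremental formulation of separable programming. We then sample and merge layers, in the spirit of level-set and precision sampling for data streams [2,7,11]. The analysis uses the variational formula for conditional value-at-risk [18] and the symmetrization method for sampling zonoids [19].

Sect. 2 defines the projection, the projected QP and the retrieval step. Sect. 3 proves the main result, and Sect. 4 applies it to Eq. (1). Sect. 5 contains the lower bounds.

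## 2 The projected problem

Since $R=1$, we may truncate all bounds to $[-1,1]$. Fix an accuracy $\varepsilon\in(0,\frac12)$, a failure probability $\delta\in(0,1)$, and the number $M$ of vectors to be projected. Set

$$\eta=\frac{\varepsilon}{C_0},\quad L=\ln\frac1\eta,\quad \alpha=\frac\eta L,\quad p=\frac{\eta^2}{L},\quad d=\Big\lceil\frac{256L^2}{\eta^4}\ln\frac{2M}{\eta^3\delta}\Big\rceil,\quad k=pd.\tag{2}$$

Here $C_0\ge55$ is a universal constant, large enough that $L\ge3$ and $\eta L^3\le2^{-18}$. For $\rho\in[0,1]$ let

$$X_\rho=\{x\mid x^L\le x\le x^U,\ \|x\|^2\le\rho\},\qquad Y_\rho=\{u\in[0,1]^d\mid\mathbf 1^\top u\le\rho k\},$$

and write $X=X_1$, $Y=Y_1$.

A *layer* is a pair $(i,s)$ with $i\le n$ and $s\in[x_i^L,x_i^U]\setminus\{0\}$. We give the set of layers the measure $\mu$ with density $2|s|\,ds$ for each $i$. For $a\in\mathbb R^n$ we define

$$F_a(i,s)=\frac{a_i}{2s}.$$

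If $x\in X$ and $D_x$ is the set of layers $(i,s)$ with $s$ between $0$ and $x_i$, then

$$\mu(D_x)=\|x\|^2,\qquad \int_{D_x}F_a\,d\mu=a^\top x.\tag{3}$$

In terms of layers, the ball constraint is thus linear.

Our RP consists of $d$ independent Poisson processes $\Pi_1,\dots,\Pi_d$ of intensity $p\mu$. Each is a Poisson number of independent layers with law proportional to $\mu$, the mean number being $p(\|x^L\|^2+\|x^U\|^2)$. Let $\varphi(t)=t$ if $\alpha\le|t|\le1/\eta$, and $\varphi(t)=0$ otherwise. The *projection* of a unit vector $a\in\mathbb R^n$ is the vector $\bar a\in\mathbb R^d$ with

$$\bar a_h=\frac1k\sum_{\omega\in\Pi_h}\varphi(F_a(\omega)),\qquad h\le d.\tag{4}$$

Without $\varphi$, this would be multiplication by a random matrix with independent heavy-tailed entries, whose law depends on the instance only through the bounds and the parameters in Eq. (2). For a matrix $B$ with unit rows, $\bar B$ denotes the matrix of projected rows.

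### 2.1 The projected QP

Choose any $\gamma\ge0$ and let $Q'=Q+\gamma I$. One may always take $\gamma=0$; the use of other values is explained in Sect. 4.1. Let $(\sigma_j,v_j)$, $j\in J$, be those orthonormal eigenpairs of $Q'$ for which $|\sigma_j|>\varepsilon\|Q'\|_F$, so that $|J|\le\varepsilon^{-2}$.

Let $B$ consist of the rows of $A$, the vector $c/\|c\|$ (omitted if $c=0$), and the $v_j$. It has $M\le m+1+\varepsilon^{-2}$ rows. Let $\bar c$ be $\|c\|$ times the projection of $c/\|c\|$, and let $\bar Q=\sum_{j\in J}\sigma_j\bar v_j\bar v_j^\top$. The projected problem is

$$\mathsf{RP}\equiv\max\Big\{\bar f(u)=u^\top\bar Qu+\bar c^\top u-\frac\gamma k\mathbf 1^\top u\ \Big|\ \bar Au\le b+\varepsilon\mathbf 1,\ \ \mathbf 1^\top u\le k,\ \ 0\le u\le\mathbf 1\Big\}.\tag{5}$$

It has simple bounds and $m+1$ linear inequalities. It is convex if $Q'$ is negative semidefinite.

### 2.2 Retrieving a solution

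Whenever $u$ has an approximate counterpart in the original space, a counterpart can be found quickly.

**Proposition 1** *Let $B$ have $M$ unit rows, let $u\in Y$ and $\rho=\mathbf 1^\top u/k$. Suppose that $\|Bx'-\bar Bu\|_\infty\le\varepsilon$ for some $x'\in X_\rho$. Then a point $\hat x\in X_\rho$ with $\|B\hat x-\bar Bu\|_\infty\le2\varepsilon$ can be computed in $T=\lceil18\varepsilon^{-2}\ln(2M)\rceil$ iterations. Each takes one product with $B$, one with $B^\top$, and $O(M+n\ln(2n))$ further real operations.*

*Proof* For $x\in X_\rho$, let $\pi(x)\in[-3,3]^{2M}$ list the numbers $\pm(Bx-\bar Bu)_j$. We use the exponential weights rule [6, Thm. 2.2]. Given vectors $\pi^1,\dots,\pi^T\in[-3,3]^{2M}$, it produces probability vectors $q^t$, each depending only on $\pi^1,\dots,\pi^{t-1}$, such that

$$\max_j\frac1T\sum_t\pi^t_j\le\frac1T\sum_t\langle q^t,\pi^t\rangle+6\sqrt{\frac{\ln(2M)}{2T}}.$$

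Let $x^t$ minimize $\langle q^t,\pi(x)\rangle$ over $X_\rho$, and set $\pi^t=\pi(x^t)$. Comparison with $x'$ gives $\langle q^t,\pi^t\rangle\le\varepsilon$, so the average of the $x^t$ is the required point.

To maximize a linear form $y^\top x$ over $X_\rho$, project $\theta y$ on the box, taking $\theta\in[0,\infty]$ as large as the norm constraint allows. This $\theta$ is found by sorting $n$ breakpoints. □

## 3 Basic properties of the projection

Throughout this section, $B$ is any matrix with unit rows $B_1,\dots,B_M$. We write $\operatorname{dist}$ for the Hausdorff distance in the $\ell_\infty$ norm. For compact convex sets, it equals the largest difference between their support functions at vectors $\lambda$ with $\|\lambda\|_1\le1$.

Lemma 1 expresses the two support functions we must compare in a common form. Lemma 2 bounds the effect of $\varphi$. Lemma 3 shows that many layers can share one projected variable. Lemma 4 shows that $d$ projected variables are enough.

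We use the following facts about a Poisson process $\Pi$ of intensity $p\mu$ [14, Ch. 3–5]. Its restrictions to disjoint sets are independent, and

$$\mathbb E\sum_{\omega\in\Pi}g(\omega)=p\!\int\! g,\qquad \mathbb E\sum_{\omega\ne\omega'}g(\omega)g'(\omega')=p^2\!\int\! g\int\! g',\qquad \mathbb E\,e^{\sum_\omega g(\omega)}=e^{p\int(e^g-1)}.\tag{6}$$

Here $g,g'$ are integrable, and $g$ is bounded in the last identity. Integrals are with respect to $\mu$ unless indicated otherwise.

For $\|\lambda\|_1\le1$ we put

$$y=B^\top\lambda,\qquad g=\sum_j\lambda_j\varphi(F_{B_j}),\qquad S_h=\sum_{\omega\in\Pi_h}g(\omega).$$

Then $\|y\|\le1$ and $\lambda^\top\bar Bu=\frac1k\sum_hu_hS_h$. We abbreviate $\Pi_1,S_1$ to $\Pi,S$. For $t\ge0$ let

$$H(t)=\int(F_y-t)_+,\qquad \tilde H(t)=\frac1p\,\mathbb E(S-t)_+,\qquad \bar H(t)=\frac1k\sum_{h\le d}(S_h-t)_+ .$$

Finally, let $\Phi(\rho)=\inf_{t\ge0}(\rho t+H(t))$, and define $\tilde\Phi,\bar\Phi$ in the same way from $\tilde H,\bar H$.

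**Lemma 1** *The support functions of $BX_\rho$ and $\bar BY_\rho$ at $\lambda$ are $\Phi(\rho)$ and $\bar\Phi(\rho)$. Moreover, if $\nu(t)=\mu\{F_y>t\}$, then $t^2\nu(t)$ is nondecreasing and at most $1/4$.*

*Proof* Let $r_i=x_i^U$ if $y_i>0$, and $r_i=-x_i^L$ otherwise. Then

$$H(t)=\sum_i\int_0^{r_i}(|y_i|-2ts)_+\,ds=\max_{x^L\le x\le x^U}\big(y^\top x-t\|x\|^2\big).$$

The claim on $\Phi$ follows by Lagrangian duality over the compact box. The claim on $\bar\Phi$ is linear programming duality. The last claim follows from $t^2\nu(t)=\sum_i\min(|y_i|/2,\,tr_i)^2$. □

**Lemma 2** *We have $|g|\le1/\eta$, $\ p\int|g|\le\eta$ and $\int g^2\le3L$. There is a function $\xi\ge0$ with $\int\xi\le\eta$ and $|g-F_y|\le\alpha+\xi$.*

*Proof* By convexity it suffices to treat $g=\varphi(F_a)$ and $y=a$ for a unit vector $a$. On the layers of variable $i$ we have $|F_a|\,d\mu=|a_i|\,ds$ and $F_a^2\,d\mu=a_i^2\,ds/(2|s|)$. The function $g$ vanishes unless $\eta|a_i|/2\le|s|\le|a_i|/(2\alpha)$. Summing over $i$ gives

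$$\int|g|\le\frac1\alpha=\frac\eta p,\qquad\int g^2\le\ln\frac1{\alpha\eta}\le3L.$$

Let $\xi=|F_a|$ where $|F_a|>1/\eta$, and $\xi=0$ elsewhere. For variable $i$ this region has length at most $\eta|a_i|$, so $\int\xi\le\eta\sum_ia_i^2=\eta$. □

The next lemma is the central step. The projected problem is free to select variables in which several layers happen to reinforce one another. The monotonicity in Lemma 1 shows that it gains almost nothing by doing so.

**Lemma 3** *For every $\rho\in[0,1]$ we have $\Phi(\rho)-3\eta\le\tilde\Phi(\rho)\le\Phi(\rho)+52\eta$.*

*Proof* We start with the lower bound. Let $x\in X_\rho$ satisfy $y^\top x=\Phi(\rho)$, and let $U$ be the indicator that $\Pi$ meets $D_x$. By Eq. (3), $\mathbb EU\le p\rho$. By independence on disjoint sets and Lemma 2,

$$\mathbb E(US)=p\int_{D_x}g+(\mathbb EU)\,p\int_{D_x^c}g\ \ge\ p\,(y^\top x-2\eta)-p\eta .$$

Since $(S-t)_+\ge U(S-t)$, we get $\rho t+\tilde H(t)\ge\Phi(\rho)-3\eta$ for all $t\ge0$.

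For the upper bound, note that $\rho t+H(t)$ is convex, with right derivative $\rho-\nu(t)$. Let $t$ minimize it over $[0,1/\eta]$. If $t<1/\eta$, then $t$ is a global minimizer and $\nu(t)\le\rho$. If $t=1/\eta$, then Lemma 1 gives $\nu(t)\le\eta^2/4$ and $H(t)=\int_t^\infty\nu(s)\,ds\le\eta/4$. In both cases,

$$\nu(t)\le1,\qquad\rho t+H(t)\le\Phi(\rho)+\eta.\tag{7}$$

Put $T=t+32\eta\le2/\eta$ and $\tau=T/(16L)$, so that $\tau\ge2\alpha$. It suffices to prove

$$\tilde H(T)\le H(t)+19\eta.\tag{8}$$

Let $g'=(g-\xi)_+$ and $S'=\sum_{\omega\in\Pi}g'(\omega)$. Then $g\le g'+\xi$, so

$$\tilde H(T)\le p^{-1}\,\mathbb E(S'-T)_++\eta.\tag{9}$$

Also $p\int g'\le\eta$ and $g'\le(F_y+\alpha)_+$. For $2\alpha\le s\le T$, Lemma 1 and Eq. (7) give

$$\mu\{g'>s\}\le\nu(s/2)\le\frac{4T^2\nu(T)}{s^2}\le\frac{4\min(T,1)^2}{s^2}.\tag{10}$$

Call a layer *large* if $g'>T/2$, *medium* if $\tau<g'\le T/2$, and *small* otherwise. Let $N$ be the number of medium layers in $\Pi$, and let $S''$ be the sum of $g'$ over the small ones. Then

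$$(S'-T)_+\le\sum_{\omega\in\Pi\text{ large}}\Big[(g'(\omega)-T)_++\sum_{\omega'\in\Pi\setminus\{\omega\}}g'(\omega')\Big]+\frac T2\binom N2+\Big(S''-\frac T2\Big)_+ .\tag{11}$$

Indeed, if $\Pi$ contains a large layer, a single bracket already bounds the left hand side. Otherwise $S'-T\le\frac T2(N-1)+S''-\frac T2$, and $N-1\le\binom N2$.

We now bound the expectations of the three terms in Eq. (11).

By Eq. (10), the large layers have measure at most 16. Moreover $\int(g'-T)_+\le H(T-\alpha)\le H(t)$. By Eq. (6), the first term has expectation at most $p(H(t)+16\eta)$.

By Eq. (10), the medium layers have measure $\mu'\le2^{10}L^2\min(1,T^{-2})$. The second term has expectation

$$T(p\mu')^2/4\le2^{18}p^2L^4=2^{18}p\eta^2L^3\le p\eta .$$

For the third term we use $z_+\le\tau e^{z/\tau}$, together with $e^z-1\le2z$ on $[0,1]$. By Eq. (6), its expectation is at most

$$\tau\exp\Big(\frac{2\eta-T/2}{\tau}\Big)\le\tau e^{-T/(4\tau)}=\tau\eta^4\le p\eta .$$

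These three estimates and Eq. (9) prove Eq. (8). □

**Lemma 4** *With probability at least $1-\delta$, we have $|\bar\Phi(\rho)-\tilde\Phi(\rho)|\le3\eta$ for all $\|\lambda\|_1\le1$ and all $\rho\in[0,1]$.*

*Proof* Let $V_h\in\mathbb R^M$ be $k$ times column $h$ of $\bar B$. The $V_h$ are independent and identically distributed, and $S_h=\lambda^\top V_h$. Let $\psi$ be a 1-Lipschitz function with $\psi(0)=0$, and set

$$\Delta=\sup_{\|\lambda\|_1\le1}\Big|\sum_h\big(\psi(\lambda^\top V_h)-\mathbb E\psi(\lambda^\top V_h)\big)\Big| .$$

The symmetrization and contraction inequalities [15, Lemma 6.3, Thm. 4.12] each cost a factor 2. Together they state that, for independent random signs $\zeta_h$ and every nonnegative convex increasing $\Psi$,

$$\mathbb E\,\Psi(\Delta/4)\le\mathbb E\,\Psi\Big(\sup_{\|\lambda\|_1\le1}\Big|\sum_h\zeta_h\lambda^\top V_h\Big|\Big)=\mathbb E\,\Psi\Big(\Big\|\sum_h\zeta_hV_h\Big\|_\infty\Big).$$

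We take $\Psi(z)=e^{\theta z}$ with $\theta=\eta/(32L)$. Let $V$ be any component of $V_1$. Lemma 2, Eq. (6) and the inequality $e^z\le1+z+z^2$ on $[-1,1]$ give

$$\mathbb E\cosh(\theta V)\le\cosh(\theta\eta)\,e^{3pL\theta^2}\le e^{4pL\theta^2},$$

where we used $\eta^2=pL$. Hence

$$\operatorname{Prob}[\Delta>k\eta]\le2M\,e^{4kL\theta^2-\theta k\eta/4}=2M\,e^{-k\eta^2/(256L)}\le\eta^3\delta .$$

Apply this to $\psi(z)=(z-t)_+$ for each $t$ in the grid $\{0,\eta,2\eta,\dots,t^*\}$, where $t^*=\eta\lceil L/\eta^2\rceil$. The grid has at most $\eta^{-3}$ points. So, with probability at least $1-\delta$, we have $|\bar H(t)-\tilde H(t)|\le\eta$ for all $\lambda$ and all grid points $t$.

By Eq. (6) and Lemma 2, $\mathbb ES^2\le3pL+\eta^2=4pL$. Since $(z-t)_+\le z^2/(4t)$, it follows that $\tilde H(t^*)\le\eta$, and so $\bar H(t^*)\le2\eta$. Both functions are nonnegative and nonincreasing. Restricting either infimum to the grid therefore increases it by at most $2\eta$: round $t$ up if $t\le t^*$, and replace it by $t^*$ otherwise. The two restricted infima differ by at most $\eta$. □

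**Theorem 1** *Let $x^L\le0\le x^U$, let $B$ have $M$ unit rows, and let $\varepsilon\in(0,\frac12)$, $\delta\in(0,1)$. Choose the parameters as in Eq. (2), so that*

$$d=O\Big(\varepsilon^{-4}\ln^2\frac1\varepsilon\ \ln\frac M{\varepsilon\delta}\Big).$$

*Then, with probability at least $1-\delta$,*

$$\forall\rho\in[0,1]\qquad\operatorname{dist}(BX_\rho,\ \bar BY_\rho)\le\varepsilon .$$

*Proof* By Lemmata 1, 3 and 4, the support functions differ by at most $55\eta\le\varepsilon$ at every $\lambda$ with $\|\lambda\|_1\le1$. □

## 4 Approximate optimality

We return to Eq. (1), with $B$ and $Q'$ as in Sect. 2.1. Errors are measured in terms of

$$E=\|Q'\|_F+\|c\| .$$

**Lemma 5** *Suppose that $\|x\|\le1$ and $\|Bx-\bar Bu\|_\infty\le\kappa\varepsilon$. Then*

$$\big|x^\top Q'x+c^\top x-u^\top\bar Qu-\bar c^\top u\big|\le(1+\kappa)^2\varepsilon E .$$

*Proof* The linear terms differ by at most $\kappa\varepsilon\|c\|$. The discarded eigenvalues contribute at most $\varepsilon\|Q'\|_F$ in absolute value. For the others,

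$$\sum_{j\in J}|\sigma_j|\,\big|(\bar v_j^\top u)^2-(v_j^\top x)^2\big|\le2\kappa\varepsilon\sum_{j\in J}|\sigma_j|\,|v_j^\top x|+\kappa^2\varepsilon^2\sum_{j\in J}|\sigma_j| .$$

By the Cauchy-Schwarz inequality, the two sums on the right are at most $\|Q'\|_F$ and $\sqrt{|J|}\,\|Q'\|_F\le\|Q'\|_F/\varepsilon$, respectively. □

Let $v(\cdot)$ denote the optimal value of a formulation.

**Theorem 2** *Under Assumptions 1–3, $\mathsf{RP}$ has $O(\varepsilon^{-4}\ln^2(1/\varepsilon)\ln(m/(\varepsilon\delta)))$ variables. With probability at least $1-\delta$, the following hold for every $b$ such that $\mathsf P$ is feasible.*

1. *$\mathsf{RP}$ is feasible and $v(\mathsf{RP})\ge v(\mathsf P)-4\varepsilon E$.*
2. *For every feasible solution $u$ of $\mathsf{RP}$, the point $\hat x$ of Prop. 1 satisfies the bounds and the ball constraint, and*
$$A\hat x\le b+3\varepsilon\mathbf 1,\qquad f(\hat x)\ge\bar f(u)-9\varepsilon E .$$

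*In particular, an optimal $u$ yields $f(\hat x)\ge v(\mathsf P)-13\varepsilon E$.*

*Proof* Assume the conclusion of Thm. 1, which does not involve $b$. Let $x^*$ be optimal for $\mathsf P$ and let $\rho=\|x^*\|^2$. There is $u\in Y_\rho$ with $\|Bx^*-\bar Bu\|_\infty\le\varepsilon$. This $u$ is feasible in $\mathsf{RP}$, and $-\gamma\mathbf 1^\top u/k\ge-\gamma\|x^*\|^2$. Lemma 5 with $\kappa=1$ gives the first claim.

Now let $u$ be any feasible solution of $\mathsf{RP}$. Thm. 1 supplies the hypothesis of Prop. 1. Hence $\hat x\in X$, $\|\hat x\|^2\le\mathbf 1^\top u/k$, and $A\hat x\le\bar Au+2\varepsilon\mathbf 1\le b+3\varepsilon\mathbf 1$. Lemma 5 with $\kappa=2$ gives the second claim. □

As in [8], a step towards a point with positive slack removes the violation. The slack is needed only in $Ax\le b$, so this point may lie on the boundary of the box.

**Corollary 1** *Suppose in addition that $x^0\in X$ satisfies $Ax^0\le b-r\mathbf 1$ with $r>0$, and let $E'=\frac6r(2\|Q\|_2+\|c\|)$. Let $\hat x$ be retrieved from an optimum of $\mathsf{RP}$, and let $\theta=3\varepsilon/(r+3\varepsilon)$. On the event of Thm. 2, the point $x=(1-\theta)\hat x+\theta x^0$ is feasible in $\mathsf P$, and*

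$$f(x)\ge v(\mathsf P)-\varepsilon(13E+E'),\qquad|v(\mathsf{RP})-v(\mathsf P)|\le\varepsilon(9E+E').$$

*Proof* Feasibility follows from the convexity of $X$ and from $(1-\theta)3\varepsilon=\theta r$. We have $\|x-\hat x\|\le2\theta\le6\varepsilon/r$, and $f$ is $(2\|Q\|_2+\|c\|)$-Lipschitz on the unit ball. Thus

$$v(\mathsf P)\ge f(x)\ge f(\hat x)-\varepsilon E'\ge v(\mathsf{RP})-\varepsilon(9E+E').$$

Both claims follow from this chain and the first part of Thm. 2. □

### 4.1 Discussion of the error bounds

With $\gamma=0$ and the scaling undone, $\varepsilon E=\varepsilon R^2\|Q\|_F+\varepsilon R\|c\|$. This is the error term of [8, Thm. 1], up to a constant. As observed in [8, §4.2], it grows like $\sqrt n$ when $Q$ is close to $-I$. The parameter $\gamma$ removes this growth, because $-\gamma\|x\|^2$ is represented by a linear term at no cost. For the random matrices of [8, §5.2], $\|Q\|_F\ge\sqrt n$, whereas $\|Q+I\|_F\le1/\sqrt n$.

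The comparison of optimal values in [8, Cor. 1] requires $\varepsilon<r/R$, where $r$ is the inradius of a polytope with $m$ inequalities contained in a ball of radius $R$. Every ray from the incenter leaves this polytope within distance $2R$, so $\max_jA_jz\ge r/(2R)$ for every unit vector $z$. Averaging over the sphere gives $r/R\le\sqrt{8\ln m/n}$. The choice $d=\Omega(\varepsilon^{-2}\ln m)$ then forces $d=\Omega(n)$. Our Cor. 1 has no such limitation, since $Ax\le b$ need not define a bounded set.

A projected variable with $\Pi_h=\emptyset$ can be deleted. In expectation, at most $k(\|x^L\|^2+\|x^U\|^2)$ variables remain. When the box is comparable in size to the ball, this is $O(\varepsilon^{-2}\ln(1/\varepsilon)\ln(M/(\varepsilon\delta)))$. When there are no bounds, a Gaussian image of a cube of dimension $O(\varepsilon^{-2}\ln(2M))$ approximates $BX$, by [16, Lemma 2.1]. The exponent is therefore 2 for the box alone and for the ball alone. We show next that it is 4 for their intersection.

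## 5 Lower bounds on the projected dimension

In this section $X=\{x\ge0\mid\|x\|\le1\}$. A single instance can always be reduced by solving it, so a lower bound must concern a family of instances. We use the guarantee of Thm. 1, which covers all right hand sides.

### 5.1 The exponent 4 is optimal

**Theorem 3** *There are universal constants $c_0,C>0$ with the following property. For every $0<\varepsilon\le c_0$ and every integer $M\ge\varepsilon^{-C}$, there are $n$ and an $M\times n$ matrix $B$ with unit rows such that the following holds. If $Y\subset\mathbb R^d$ is the nonempty intersection of a bounded box and a half-space, $z:\mathbb R^d\to\mathbb R^M$ is affine, and $\operatorname{dist}(BX,z(Y))\le\varepsilon$, then*

$$d\ge c_0\,\frac{\ln M}{\varepsilon^4\ln^2(1/\varepsilon)} .$$

*Proof* We shift, scale and reflect the variables, and delete those which are constant on $Y$. We may then assume

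$$Y=\{u\in[0,1]^d\mid w^\top u\le1\},\qquad w\ge0 .$$

Decreasing components of a point of $Y$ towards zero keeps it in $Y$. We say that $x\in X$ and $u\in Y$ *match* if $\|Bx-z(u)\|_\infty\le\varepsilon$. Every point of either set has a match.

The matrix $B$ will have two kinds of rows. The first kind forces the use of variables of small weight $w_h$. The second forces the total weight of these variables to be large. Throughout, $\varepsilon$ is sufficiently small.

*The instance.* Let

$$N=\lfloor(100\varepsilon)^{-2}\rfloor,\qquad N'=\lceil4\varepsilon^{-2}\rceil,\qquad s=\lfloor\tfrac12\log_2M\rfloor ,$$

so that $\varepsilon\sqrt N\le0.01$. The coordinates of $x$ form *blocks*, indexed by $\beta\in\{1,\dots,N\}\times\{1,\dots,N'\}$. Each block consists of $N$ *groups* of $s$ coordinates. Let $e_\beta$ be the indicator vector of block $\beta$, scaled to unit norm. A *transversal* $I$ is a set of $N$ blocks, one for each value of the first index. Put $a_I=N^{-1/2}\sum_{\beta\in I}e_\beta$.

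We claim that there is a list of $N^9$ transversals such that, for $I$ uniform in the list,

$$\|\mathbb E_I\,a_I\|\le\varepsilon,\tag{12}$$

and, for every assignment of numbers $\phi_\beta\in[0,1]$ to the blocks,

$$\operatorname{Prob}_I\Big[\sum_{\beta\in I}\phi_\beta>\frac2{N'}\sum_\beta\phi_\beta+4\ln N\Big]\le2N^{-3}.\tag{13}$$

Draw the members of the list independently and uniformly. The square of the left hand side of Eq. (12) has mean at most $1/N'+N^{-9}\le\varepsilon^2/2$. So Eq. (12) fails with probability at most $1/2$.

For Eq. (13), round each $\phi_\beta$ up to a multiple of $1/N$. This increases $\frac2{N'}\sum_\beta\phi_\beta$ by at most $2\le\ln N$, and leaves $(N+1)^{NN'}$ assignments. For each of them, the sum $Z$ over a uniform transversal has independent terms in $[0,1]$. Thus $\mathbb Ee^Z\le e^{2\mathbb EZ}$, and $\operatorname{Prob}[Z>2\mathbb EZ+3\ln N]\le N^{-3}$. By Hoeffding's inequality, the frequency of this event in the list exceeds $2N^{-3}$ with probability at most $e^{-2N^3}$. Since $(N+1)^{NN'}e^{-2N^3}<1/2$, the claim follows.

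The rows of $B$ are:

- for each group, all $2^s$ vectors supported on it with entries $\pm1/\sqrt s$;
- the vectors $a_I$ for $I$ in the list.

There are $N^2N'2^s+N^9\le M$ rows if $C$ is large. We repeat rows to obtain exactly $M$. We may assume $d\le N^2s$, since otherwise there is nothing to prove.

*Variables of small weight.* Let $q=\lfloor Ns/(1024\ln N)\rfloor$. Call variable $h$ *light* if $w_h\le1/q$, and *heavy* otherwise. Let $z_I$ be the component of $z$ corresponding to $a_I$. We show that for every block $\beta$ there is $u^\beta\in Y$, supported on light variables, such that

$$z_I(u^\beta)\ge0.4/\sqrt N\qquad\text{whenever }\beta\in I.\tag{14}$$

Let $Y'$ be the face of $Y$ on which the light variables vanish. A vertex of $Y'$ has fewer than $q$ components equal to 1 and at most one fractional component, and it is determined by their positions. So $Y'$ has at most

$$(N^2s+1)(eN^2s/q)^q\le e^{Ns/256}$$

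vertices. Fix a match $x^v$ for each vertex $v$.

Let $y$ be supported on block $\beta$, with independent uniform entries $\pm1/\sqrt{Ns}$. By Hoeffding's inequality, $|y^\top x^v|>1/8$ has probability at most $2e^{-Ns/128}$. With probability at least $1/2$, at least half of the entries are positive. Hence we can fix $y$ with $\|y_+\|\ge0.7$ and $|y^\top x^v|\le1/8$ for all $v$.

Using one row for each group, write $y=B^\top\lambda$ with $\|\lambda\|_1=\sqrt N$. Matching points then satisfy $|y^\top x-\lambda^\top z(u)|\le0.01$. In particular, $|\lambda^\top z|\le0.135$ on $Y'$.

Let $u$ match $y_+/\|y_+\|$, and split it as $u=u'+u^\beta$ into its heavy and light parts. Then

$$\lambda^\top z(u^\beta)=\lambda^\top\big(z(u)-z(u')+z(0)\big)\ge0.69-0.27=0.42 .$$

Let $x$ match $u^\beta$. Since $x\ge0$, we have $e_\beta^\top x\ge y^\top x\ge0.41$. So $a_I^\top x\ge0.41/\sqrt N$ whenever $\beta\in I$, which proves Eq. (14).

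*Their total weight.* Let $\chi$ be the indicator vector of the light variables, and let $W=w^\top\chi$. We show that

$$W\ge N/\ln N.\tag{15}$$

We may assume $W\le N$. Let $g_I\in\mathbb R^d$ be the positive part of the gradient of $z_I$. For $u\in Y$, the number $z_I(u)-g_I^\top u$ is the value of $z_I$ at the point obtained by zeroing $u$ on the support of $g_I$. This value is at most $z_I(0)$. It is at least $-\varepsilon$, because $a_I^\top x\ge0$ on $X$. Thus

$$z_I(u)-z_I(0)\le g_I^\top u\le z_I(u)+\varepsilon.\tag{16}$$

By Eq. (12) and Eq. (16), every fixed $u\in Y$ satisfies

$$\mathbb E_I\,z_I(u)\le2\varepsilon,\qquad\mathbb E_I\,g_I^\top u\le3\varepsilon.\tag{17}$$

Let $U_I=\sum_{\beta\in I}u^\beta$. By Eq. (14), (16) and (17),

$$\mathbb E_I\,g_I^\top U_I\ge N\big(0.4/\sqrt N-2\varepsilon\big)\ge0.38\sqrt N.\tag{18}$$

We now bound the same quantity from above. Let $\tilde u\in Y$ be the average of all the $u^\beta$. Let $\chi_I$ indicate the light variables $h$ with $(U_I)_h>2N\tilde u_h+4\ln N$. Then

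$$U_I\le2N\tilde u+(4\ln N)\chi+N\chi_I,\tag{19}$$

and Eq. (13), applied to each component, gives $\mathbb E_I\,w^\top\chi_I\le2N^{-3}W\le2N^{-2}$.

The vector $\chi_I$ depends on $I$, so Eq. (17) does not apply to it. Draw $I_1,\dots,I_{N'}$ independently from the list, and put

$$\omega=\sum_lw^\top\chi_{I_l},\qquad\tilde a=\frac1{N'}\sum_la_{I_l}.$$

The componentwise maximum of the $\chi_{I_l}$, divided by $1+\omega$, belongs to $Y$. Applying Eq. (16) to this point and passing to its match, we obtain

$$\frac1{N'}\sum_lg_{I_l}^\top\chi_{I_l}\le(1+\omega)(\|\tilde a\|+2\varepsilon)\le\|\tilde a\|+2\varepsilon+2\omega .$$

By Eq. (12), $\mathbb E\|\tilde a\|\le(\varepsilon^2+1/N')^{1/2}\le2\varepsilon$. Hence

$$\mathbb E_I\,g_I^\top\chi_I\le4\varepsilon+4N'N^{-2}\le5\varepsilon .$$

We apply Eq. (17) to $\tilde u$ and to $\chi/(1+W)$. Then Eq. (18) and Eq. (19) give

$$0.38\sqrt N\le6\varepsilon N+12\varepsilon(1+W)\ln N+5\varepsilon N .$$

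Since $\varepsilon\le0.01/\sqrt N$, it follows that $1+W\ge2N/\ln N$, which proves Eq. (15).

Every light variable has weight at most $1/q$. Therefore $d\ge qW=\Omega(N^2s/\ln^2N)$, as claimed. □

### 5.2 Why the ball is replaced by a linear constraint

It might seem more natural to project the constraints $x\ge0$, $\|x\|\le1$ to $u\ge0$, $\|u\|\le1$. This costs exponentially more in $1/\varepsilon$. The proof uses entropy along a recursive structure, in the spirit of Regev's argument for $\ell_1$ [17].

**Proposition 2** *There is a universal constant $c_1>0$ with the following property. For every $n=2^D$ there is a $(2n-1)\times n$ matrix $B$ with unit rows such that, if $0<\varepsilon\le c_1$ and a matrix $G$ with $d$ columns satisfies*

$$\operatorname{dist}\big(BX,\ G\{u\ge0\mid\|u\|\le1\}\big)\le\varepsilon,$$

*then $d\ge\min(\sqrt n,\,e^{c_1/\varepsilon})$.*

*Proof* Let the rows $B_I$ be the normalized indicator vectors of the dyadic intervals $I\subseteq\{1,\dots,n\}$. If $J,K$ are the halves of $I$, then $B_I=(B_J+B_K)/\sqrt2$. Comparing support functions gives

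$$\big|\,\|(G^\top\lambda)_+\|-\|(B^\top\lambda)_+\|\,\big|\le\varepsilon\|\lambda\|_1 .$$

Taking for $\lambda$ the signed coordinate vectors, we see that each row $G_I$ is within $2\varepsilon$ of a nonnegative unit vector $w_I$. Taking the above linear relation with both signs, we get $\|w_I-(w_J+w_K)/\sqrt2\|=O(\varepsilon)$. Comparing norms then gives $w_J^\top w_K=O(\varepsilon)$. The componentwise squares $\pi_I$ of the $w_I$ are thus probability vectors with

$$\|\pi_I-\tfrac12(\pi_J+\pi_K)\|_1=O(\varepsilon).$$

Let $\operatorname{Ent}$ denote entropy and $\mathrm h$ the binary entropy function, both with natural logarithms. From $\mathrm h(\theta)\le2\sqrt{\theta(1-\theta)}$ we obtain

$$\operatorname{Ent}\big(\tfrac12(\pi_J+\pi_K)\big)\ge\tfrac12(\operatorname{Ent}\pi_J+\operatorname{Ent}\pi_K)+\ln2-w_J^\top w_K .$$

By Fano's inequality, two distributions on $d$ points at total variation distance $\theta$ have entropies within $\theta\ln d+\mathrm h(\theta)$ of each other. If $\varepsilon\le c_1$ and $\varepsilon\ln d\le c_1$ with $c_1$ small, it follows that

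$$\operatorname{Ent}\pi_I\ge\tfrac12(\operatorname{Ent}\pi_J+\operatorname{Ent}\pi_K)+\tfrac12 .$$

By induction on the length of $I$, we get $\ln d\ge D/2$, and so $d\ge\sqrt n$. □

### 5.3 Why retrieval is not linear

Let $B=I_n$ and $\varepsilon<1/3$, and assume the conclusion of Thm. 1. Suppose that an affine map from $Y$ to $X$ achieved the accuracy of Prop. 1. For each $i\le n$, its image would contain a vector of norm at most 1 whose $i$-th component is at least $1-3\varepsilon$. The orthogonal projector on the span of this image would then have all diagonal entries at least $(1-3\varepsilon)^2$. Taking the trace gives $d+1\ge(1-3\varepsilon)^2n$. So no retrieval of the form $x=P^\top u$ can provide this guarantee in logarithmic dimension.

## 6 Conclusion

Variable bounds are compatible with random projection. For bounds satisfied by the center of the ball, the box and the ball together can be replaced by $O(\varepsilon^{-4}\ln^2(1/\varepsilon)\ln(m/\varepsilon))$ variables in $[0,1]$ and one linear inequality. The error terms are those known for QPs without bounds, and the retrieved point satisfies the original bounds exactly. For reductions of this form that cover all right hand sides, and for $m\ge\varepsilon^{-C}$, the dimension is optimal up to a power of $\ln(1/\varepsilon)$.

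Our results are theoretical. The constants are large, the construction needs the leading eigenvectors of $Q'$, and it does not preserve the sparsity of $Q$. It remains open whether projected problems with many auxiliary linear constraints can achieve an exponent below 4.
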